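\documentclass[11pt]{article}
\usepackage{amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}{Fact}

\newcommand{\floor}[1]{\left\lfloor #1\right\rfloor}
\newcommand{\ceiling}[1]{\left\lceil #1\right\rceil}
\newcommand{\adv}{\mathcal{A}}
\newcommand{\bid}{\mathcal{D}}
\newcommand{\unif}{\pi_{\mathrm{unif}}}
\newcommand{\msum}{\operatorname{sum}}
\newcommand{\cost}{\operatorname{cost}}

\title{Optimal Bid Sequences for Two-Bidder Position-Randomized
Auctions: A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a two-bidder position-randomized auction of $n$ objects, a
disadvantaged bidder commits to $n$ bids and a random way of ordering
them, and an adversary with $R$ times her budget replies. The main
theorem of Chen, Kao, and Lu gives her optimal bids and the value of
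the auction for $\frac1n<R\le n$. For $\frac{2}{n+1}<R\le n$, we give
a short, self-contained proof of that theorem. The main step is to
describe the adversary's reply by the number of bids above each level
and to round these numbers. For $\frac1n<R\le\frac{2}{n+1}$, the
theorem is false as stated: its bids are not optimal, and its value is
too small when $\frac2R$ is an integer. We give the correct value and
optimal bids for this range, again with a short proof.
\end{abstract}

\section{Introduction}

A bidder who spreads a fixed budget over simultaneous auctions is at
risk if her bids leak to a rival. One defense is to leave the
assignment of bids to objects to chance. Kao, Qi, and Tan~\cite{KQT}
introduced \emph{position-randomized} auctions to study this defense.
We use the two-bidder model of Chen, Kao, and Lu~\cite{CKL}:
\begin{itemize}
\item[M1] An \emph{adversary} $\adv$ and a \emph{disadvantaged} bidder
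$\bid$ compete for $n$ objects. After scaling, their budgets are $R>0$
and $1$, respectively. Each maximizes the expected number of objects
won.
\item[M2] Each bidder chooses $n$ nonnegative bids whose sum is within
budget, together with a randomized algorithm that permutes the bids
over the objects. An object goes to the higher bid, and a fair coin
settles a tie.
\item[M3] Both bidders know $n$ and $R$. Before choosing, $\adv$ also
learns the bids and the algorithm of $\bid$, but not the outcome of
that algorithm. The two permutations are independent.
\end{itemize}

Kao et al.~\cite{KQT} solved the case of equal budgets and positive
bids. There, $\adv$ can essentially copy the bids of $\bid$. Chen et
al.~\cite[Theorem~3.7]{CKL} stated a solution for
$\frac1n<R\le n$, with zero bids allowed. (Statement numbers refer to
the arXiv version.) The hard part of their proof is to find a good
reply for $\adv$ to arbitrary bids. It uses five families of index
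sets, two expansions of a rounded value of $R$, a lemma relating these
expansions, and a further case analysis for $R>1$. We know of no other
proof.

This paper replaces that machinery with one observation. Describe a
reply by the numbers $z_1\le\dots\le z_n$, where $z_m$ counts the bids
of $\adv$ placed above the $m$-th highest bid of $\bid$. Both the cost
and the gain of the reply are linear in these numbers, and $\adv$
would like to take $z_m=\min\{n,Rm\}$. If $R>1-\frac1n$, then any two
consecutive targets have an integer between them. Hence \emph{every}
rounding of the targets is nondecreasing and describes a reply, and a
standard unbiased rounding finishes the proof. For smaller $R$, the
adversary needs few enough bids to choose them in pairs by averaging.

We obtain the theorem of~\cite{CKL} exactly as stated for
$\frac{2}{n+1}<R\le n$. For $\frac1n<R\le\frac{2}{n+1}$ it has to be
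corrected. For example, if $n=3$ and $R=0.45$, then it recommends the
bids $0,0,1$ and asserts that $\adv$ wins $\frac23$ of an object. In
fact, three small positive bids win two objects. The value $\frac23$ is
right, but it is attained by the bids $\frac16,\frac13,\frac12$. If
$n=2$ and $R=\frac23$, then the value itself is $\frac34$, not the
stated $\frac12$. Theorem~\ref{thm:main} gives the correct solution in
both ranges.

Several of our ingredients are borrowed. The reduction to uniform
permutations and the price-per-win argument for the upper bound come
from~\cite{KQT}. The optimal bids for $R>\frac{2}{n+1}$, the
description of replies by indices, and the averaging over pairs come
from~\cite{CKL}. In particular, Lemmas~\ref{lem:low}
and~\ref{lem:pairs} below streamline their Lemmas~3.4 and~3.2(4). The
rounding is Madow's systematic sampling~\cite{Madow}, and the counts
$z_m$ form the classical conjugate of a partition. Related random
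partitions, built from explicit blocks, appear in the work of
Hart~\cite{Hart} and Dziubi\'nski~\cite{Dz} on discrete Colonel Blotto
games. Our contributions are the rounding of the conjugate partition
and the correction. Everything that we use is proved below.

We now fix notation. All sets of bids or indices are multisets, and
$X^d$ consists of $d$ copies of $X$. For a bid set $B$ and a permuting
algorithm $\pi$ of $\bid$, let $w^*(\pi,B)$ be the largest expected
number of objects that $\adv$ can win. The pair $(\pi,B)$ is
\emph{optimal} if it minimizes $w^*$. Let $\unif$ be the algorithm that
draws a uniformly random permutation.

Section~\ref{sec:alg} defines a bid set $\Psi$ and bounds what $\adv$
can win against it. Section~\ref{sec:opt} shows that $\adv$ wins at
least that much against every bid set. Section~\ref{sec:open} lists
open problems.

\section{The bids of the disadvantaged bidder}\label{sec:alg}

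If $R<\frac1n$, then $\bid$ wins everything by bidding $\frac1n$ on
each object. If $R>n$, then $\adv$ wins everything by bidding $\frac
Rn$ on each object. If $n=R=1$, then the value is $\frac12$. From now
on, $n\ge2$ and $\frac1n\le R\le n$.

\subsection{An optimal bid set}

The \emph{score} of a bid $a$ against a bid set $B$ is
\[
\sigma(a)=|\{b\in B: b<a\}|+\tfrac12\,|\{b\in B: b=a\}|.
\]
Let $S(B)$ be the largest total score of $n$ nonnegative bids with sum
at most $R$. The maximum exists because there are finitely many
possible scores.

\begin{fact}[Cf.~\cite{KQT}]\label{fact:unif}
$w^*(\pi,B)\ge S(B)/n=w^*(\unif,B)$ for all $\pi$ and $B$.
\end{fact}
\begin{proof}
If either bidder uses $\unif$, then each bid of $\adv$ meets each bid
of $\bid$ with probability $\frac1n$. The expected winning of $\adv$
is then the total score divided by $n$. This proves the equality. The
inequality follows because $\adv$ is always free to use $\unif$.
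\end{proof}

It remains to minimize $S(B)$. We distinguish two ranges of $R$.

In the \emph{low range} $\frac1n\le R\le\frac{2}{n+1}$, let
\[
t=\floor{2n+1-\frac2R},\qquad u=\frac{2}{(t+1)(2n-t)},\qquad
\Psi=\{u,2u,\dots,tu\}\cup\{(t+1)u\}^{n-t}.
\]
Here $1\le t\le n$, and $t=n$ if and only if $R=\frac{2}{n+1}$.

In the \emph{high range} $\frac{2}{n+1}<R\le n$, let
\[
\ell=\min\left\{n,\floor{\frac nR}\right\},\qquad
u=\frac{2}{\ell(\ell+1)},\qquad
\Psi=\{0\}^{n-\ell}\cup\{u,2u,\dots,\ell u\},
\]
and let
\begin{equation}\label{eq:Y}
Y=\sum_{m=1}^n\min\{n,Rm\}=n(n-\ell)+\frac Ru.
\end{equation}

In both ranges, $\Psi$ has $n$ bids with sum $1$ and can be written
down with $O(n)$ arithmetic operations.

\subsection{An upper bound on $\adv$'s score}

Define
\[
V=\begin{cases}
t&\text{if }\frac1n\le R<\frac{2}{n+1};\\[2pt]
n-\frac12&\text{if }R=\frac{2}{n+1};\\[2pt]
\ceiling{Y}-1&\text{if }\frac{2}{n+1}<R\le n.
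\end{cases}
\]

\begin{lemma}\label{lem:upper}
$S(\Psi)\le V$.
\end{lemma}
\begin{proof}
Let $a_1,\dots,a_n$ be the bids of $\adv$.

Case 1: the low range. By $t>2n-\frac2R$, we have
$R<\frac{2}{2n-t}=(t+1)u$. So the bids $(t+1)u$ are out of reach, and
$\sigma(a_j)\le\floor{a_j/u}$. The total score is therefore at most
$\sum_j\floor{a_j/u}\le\floor{R/u}\le t$. If $R=\frac{2}{n+1}$, then
$t=n$ and $R=nu$. In this case, $\sum_j\floor{a_j/u}=n$ forces every
$a_j$ to be a multiple of $u$. A positive $a_j$ then ties with a bid of
$\Psi$, so the total score is at most $n-\frac12$.

Case 2: the high range. Call $n-\ell+\floor{a/u}-\sigma(a)$ the
\emph{loss} of a bid $a$; it is nonnegative. The total score is $N$
minus the total loss, where $N=n(n-\ell)+\sum_j\floor{a_j/u}$ is an
integer. By Equation~\eqref{eq:Y}, $N\le Y$. If $N<Y$, then $N\le V$
and we are done. Otherwise $V=N-1$, and the $a_j$ are multiples of $u$
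with sum $R$. We show that the total loss is at least $1$. A bid $ku$
loses $\frac{n-\ell}{2}$ if $k=0$, loses $\frac12$ if $1\le k\le\ell$,
and loses $k-\ell\ge1$ if $k>\ell$. If $\ell<n$, then each of the
$n\ge2$ bids loses at least $\frac12$. If $\ell=n$, then
$R>\frac{2}{n+1}=\ell u$, so either two bids are positive or one bid
exceeds $\ell u$.
\end{proof}

\section{The optimality of $\Psi$}\label{sec:opt}

Fix any bid set $B=\{b_1,\dots,b_n\}$ of $\bid$, where
$b_1\le\dots\le b_n$ and $\sum_i b_i\le1$. Let $b_0=0$. Our goal is
$S(B)\ge V$.

\subsection{Technical lemmas}

For a multiset $I$ over $\{0,1,\dots,n\}$, let
$\msum(I)=\sum_{i\in I}i$ and $\cost(I)=\sum_{i\in I}b_i$.

\begin{lemma}\label{lem:index}
If $|I|\le n$ and $\cost(I)<R$, then $S(B)\ge\msum(I)$.
\end{lemma}
\begin{proof}
For a small $\epsilon>0$, $\adv$ can afford a bid $b_i+\epsilon$ for
each $i\in I$, with zeros as the remaining bids. The bid
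$b_i+\epsilon$ scores at least $i$.
\end{proof}

For $m=1,\dots,n$, let $g_m=b_{n-m+1}-b_{n-m}\ge0$ be the gap below the
$m$-th highest bid. Each $b_i$ is the sum of the last $i$ gaps. Hence
\begin{equation}\label{eq:gaps}
\sum_{m=1}^n m\,g_m=\sum_{i=1}^n b_i\le1.
\end{equation}

\begin{lemma}\label{lem:conj}
If integers $0\le z_1\le\dots\le z_n\le n$ satisfy $\sum_m z_mg_m<R$,
then $S(B)\ge\sum_m z_m$.
\end{lemma}
\begin{proof}
For $j=1,\dots,n$, let $i_j$ be the number of indices $m$ with
$z_m\ge j$. These are the last $i_j$ indices, so their gaps add up to
$b_{i_j}$. Summing over $j$ shows that $I=\{i_1,\dots,i_n\}$ has
$\msum(I)=\sum_m z_m$ and $\cost(I)=\sum_m z_mg_m$. Now apply
Lemma~\ref{lem:index}.
\end{proof}

\begin{lemma}[Madow~\cite{Madow}]\label{lem:round}
For any reals $y_1,\dots,y_n$, there are random integers
$z_m\in\{\floor{y_m},\ceiling{y_m}\}$ with $\mathrm{E}[z_m]=y_m$ such
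that $\sum_m z_m\ge\floor{\sum_m y_m}$ in every outcome.
\end{lemma}
\begin{proof}
Draw $\theta$ uniformly from $[0,1)$. Let $p_m=\theta+y_1+\dots+y_m$
for $0\le m\le n$, and let $z_m=\floor{p_m}-\floor{p_{m-1}}$. Then
$|z_m-y_m|<1$ and $\sum_m z_m=\floor{p_n}$. Finally,
$\mathrm{E}[z_m]=y_m$ because $\mathrm{E}[\floor{x+\theta}]=x$ for
every real $x$.
\end{proof}

\subsection{Matching lower bounds on $\adv$'s score}

Lemma~\ref{lem:low} treats the low range. Lemmas~\ref{lem:pairs}
and~\ref{lem:high} split the high range at $R=1-\frac1n$.

\begin{lemma}\label{lem:low}
If $\frac1n\le R\le\frac{2}{n+1}$, then $S(B)\ge V$.
\end{lemma}
\begin{proof}
If $b_i+b_{t-i}<R$ for some $i$ with $0\le i\le t$, then
Lemma~\ref{lem:index} gives $S(B)\ge t\ge V$. Otherwise, all $t+1$ of
these sums are at least $R$. In particular $b_t\ge R$, and so
\begin{equation}\label{eq:low}
1\ge\sum_{i=0}^n b_i\ge\frac{(t+1)R}{2}+(n-t)R
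=\frac{(2n+1-t)R}{2}\ge1.
\end{equation}
Equality must hold throughout, so $b_t=\dots=b_n=R$ and
$b_1+b_{t-1}=R$. If $b_1=0$, then Lemma~\ref{lem:index} with
$I=\{1\}^n$ gives $S(B)\ge n>V$. If $b_1>0$, then $b_{t-1}<R$, and the
single bid $R$ scores $t-1+\frac{n-t+1}{2}$. This is at least $t$ when
$t<n$, and it equals $n-\frac12$ when $t=n$.
\end{proof}

\begin{lemma}\label{lem:pairs}
If $\frac{2}{n+1}<R\le1-\frac1n$, then $S(B)\ge V$.
\end{lemma}
\begin{proof}
Here $\ell=n$, $u=\frac{2}{n(n+1)}$, and $Y=R/u$. Thus
$n\le V<Y\le\frac{(n-1)(n+1)}{2}$. Let $x_i=b_i-iu$, so that $x_0=0$
and $\sum_{i=0}^n x_i\le0$. The map $i\mapsto(V-i)\bmod(n+1)$ permutes
$\{0,\dots,n\}$, and the map $k\mapsto n+1-k$ permutes
$\{1,\dots,n\}$. By averaging, there are $i$ and $k$ with
\[
x_i+x_j\le0\quad\text{and}\quad x_k+x_{n+1-k}\le0,
\qquad\text{where } j=(V-i)\bmod(n+1).
\]
Write $V=i+j+d(n+1)$; we have $d\ge0$ because $V\ge n\ge i$. Let
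$I=\{i,j\}\cup\{k,n+1-k\}^d$. Then $\msum(I)=V$ and
$\cost(I)\le uV<R$. Moreover, $2d\le\frac{2V}{n+1}<n-1$, so
$|I|=2d+2\le n$. Now apply Lemma~\ref{lem:index}.
\end{proof}

\begin{lemma}\label{lem:high}
If $\frac{2}{n+1}<R\le n$ and $R>1-\frac1n$, then $S(B)\ge V$.
\end{lemma}
\begin{proof}
By Equation~\eqref{eq:Y} and $Y>V$, we can choose $r$ with
$1-\frac1n\le r<R$ such that the numbers $y_m=\min\{n,rm\}$ have sum at
least $V$. Round them to $z_1,\dots,z_n$ by Lemma~\ref{lem:round}.
Since $V$ is an integer, $\sum_m z_m\ge V$ in every outcome.

For each $m<n$, the interval $[y_m,y_{m+1}]$ contains an integer.
Indeed, if $r\le1$, then it contains $m$, because
$r\ge1-\frac1n\ge\frac{m}{m+1}$. If $r>1$, then it either ends at $n$
or has length $r>1$. Hence
$z_m\le\ceiling{y_m}\le\floor{y_{m+1}}\le z_{m+1}$, and so
$0\le z_1\le\dots\le z_n\le n$ in every outcome.

By Equation~\eqref{eq:gaps},
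\[
\mathrm{E}\Bigl[\sum_m z_mg_m\Bigr]=\sum_m y_mg_m\le r\sum_m m\,g_m<R.
\]
Therefore some outcome satisfies the hypothesis of
Lemma~\ref{lem:conj}.
\end{proof}

\begin{theorem}\label{thm:main}
Let $n\ge2$ and $\frac1n\le R\le n$. In the model M1--M3,
$(\unif,\Psi)$ is optimal for $\bid$, and $w^*(\unif,\Psi)=V/n$.
\end{theorem}
\begin{proof}
By Fact~\ref{fact:unif} and Lemmas~\ref{lem:upper}, \ref{lem:low},
\ref{lem:pairs}, and~\ref{lem:high}, every $(\pi,B)$ satisfies
\[
n\,w^*(\pi,B)\ge S(B)\ge V\ge S(\Psi)=n\,w^*(\unif,\Psi).
\]
Taking $(\pi,B)=(\unif,\Psi)$ gives the value.
\end{proof}

We now compare Theorem~\ref{thm:main} with \cite[Theorem~3.7]{CKL}. In
the high range, the bid sets are the same, and
\[
\frac Vn=n-\ell+\frac1n\left(\ceiling{\frac{R\ell(\ell+1)}{2}}-1\right)
\]
is the value called $f(\ell_2)$ there. So the two theorems coincide.

For $\frac1n<R\le\frac{2}{n+1}$, the value stated in~\cite{CKL} is
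$\ell_1/n$, where $\ell_1=\ceiling{2n-\frac2R}\ge1$. There are two
differences.
\begin{enumerate}
\item The bid set of~\cite{CKL} contains $\ell_1$ zeros. By bidding
$\frac Rn$ everywhere, $\adv$ wins $\ell_1$ whole objects against it,
whereas $V/n<1$. So that bid set is not optimal anywhere in this
range. The error is in Case~1 of \cite[Lemma~2.1]{CKL}.
\item If $\frac2R$ is not an integer, then $V=\ell_1$ and the stated
value is correct. If $\frac2R$ is an integer, then $V=\ell_1+1$, except
that $V=\ell_1+\frac12$ at $R=\frac{2}{n+1}$. The extra score comes
from staking the whole budget on a tie, as at the end of the proof of
Lemma~\ref{lem:low}. Such a reply can beat every reply without ties,
contrary to \cite[Fact~1(2)]{CKL}.
\end{enumerate}

\emph{Remark.} If ties are instead awarded to $\bid$, then the value
is $\ell_1/n$ for all $\frac1n<R\le\frac{2}{n+1}$. To see this, drop
the tie term from $\sigma$, and replace $t$ by $\ell_1$ in $u$, $\Psi$,
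and the proof of Lemma~\ref{lem:low}. The last inequality
in~\eqref{eq:low} becomes strict, so some pair costs less than $R$ and
scores at least $\ell_1$. Conversely, $R\le(\ell_1+1)u$, and a bid $a$
with $0<a\le R$ beats fewer than $a/u$ bids of $\Psi$. So the total
score against $\Psi$ is an integer less than $\ell_1+1$.

The asymptotic shares found in \cite[Corollary~3.8]{CKL} are not
affected by the correction.

\begin{corollary}
For fixed $R>0$ and $n\to\infty$, the expected fraction of the objects
that $\adv$ wins under optimal play tends to $\frac R2$ if $R\le1$, and
to $1-\frac{1}{2R}$ if $R\ge1$. The limit equals the budget share
$\frac{R}{R+1}$ only for $R=1$.
\end{corollary}
\begin{proof}
For large $n$, the ratio $R$ is in the high range and the fraction is
$V/n^2$. We have $|V-Y|\le1$, and $Y/n^2$ is a Riemann sum for
$\int_0^1\min\{1,Rx\}\,dx$. Evaluating the integral gives the claims.
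\end{proof}

\section{Open problems}\label{sec:open}

Our proof is for two bidders only. It does not address the problems
raised in~\cite{CKL} about three or more bidders and about collusion.
With several disadvantaged bidders, the chance that a bid wins is no
longer linear in its rank, so the gain in Lemma~\ref{lem:conj} would
need weights. It would also be interesting to find one construction
that covers both Lemma~\ref{lem:pairs} and Lemma~\ref{lem:high}. The
obstacle is that for $r<1-\frac1n$, a rounding of the numbers $rm$ need
not be nondecreasing.

\begin{thebibliography}{9}

\bibitem{CKL}
Y.~Chen, M.-Y. Kao, and H.-I. Lu,
\emph{Optimal bid sequences for multiple-object auctions with unequal
budgets}, arXiv:cs/0102008, 2001. Preliminary version in Proceedings of
ISAAC 2000, Lecture Notes in Comput. Sci. 1969, Springer.

\bibitem{Dz}
M.~Dziubi\'nski,
\emph{Non-symmetric discrete Colonel Blotto game},
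arXiv:2511.10827, 2025.

\bibitem{Hart}
S.~Hart,
\emph{Discrete Colonel Blotto and General Lotto games},
Internat. J. Game Theory, 36 (2008), pp.~441--460.

\bibitem{KQT}
M.-Y. Kao, J.~Qi, and L.~Tan,
\emph{Optimal bidding algorithms against cheating in multiple-object
auctions}, SIAM J. Comput., 28 (1999), pp.~955--969.

\bibitem{Madow}
W.~G. Madow,
\emph{On the theory of systematic sampling, II},
Ann. Math. Statist., 20 (1949), pp.~333--354.

\end{thebibliography}

\end{document}
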